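\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\dd}{\,\mathrm d}

\title[One Controller for a Bounded Class of Oseen Systems]{One Boundary Controller for All Oseen Systems of a Bounded Analytic Class in Channels and Annular Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

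\begin{abstract}
Feedback controllers for incompressible flows are commonly computed from the linearization about the target flow, and robust designs tolerate a small error in this linearization. We show that in a periodic channel or an annular gap, in two or three dimensions, the error need not be small. Given any bounded set of base flows that are uniformly analytic along the walls and uniformly of Gevrey class two in time, one stable, finite dimensional, linear time-invariant controller stabilizes all associated Oseen systems at a prescribed exponential rate. It drives finitely many Dirichlet profiles that extend over one entire wall and reads finitely many interior velocity averages. It depends only on the geometry, the viscosity, the rate, and the bounds. In particular, for steady analytic data, one such controller locally stabilizes the Navier-Stokes equations to every steady or unsteady solution that obeys a given $H^1$ bound for all times, if it is supplied with the sensor readings of that solution. The gains of our construction are too large for practical use.
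\end{abstract}

\maketitle

\section{Introduction}

An unstable solution of the Navier-Stokes equations can be stabilized from the boundary by a feedback that is designed for its \emph{Oseen} linearization; see \cite{Ray06,RayT10}. The point of linearization, however, is never known exactly. Heiland \cite{Hei19} showed that an error in it perturbs the coprime factors of the transfer function by an amount that vanishes with the error. Hence, an $H_\infty$-robust controller works once the linearization is accurate enough, which has been put to use in simulations \cite{BenHW22}. This leaves open how much has to be known about the flow in the first place.

In this paper we ask for a single linear time-invariant controller that works for all linearization points in a bounded set of arbitrary size. We show that it exists if the domain is a periodic channel or an annular gap and if the linearization points are uniformly analytic in the directions along the walls. They may depend on time, provided that they are uniformly of Gevrey class two in time. The viscosity is assumed to be known. The control is the velocity on one entire wall, restricted to finitely many profiles with tangential and normal components. The output consists of finitely many interior velocity averages.

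After fixing the setup (Section \ref{sec-setup}), we write the Oseen system as an evolution in the distance from the uncontrolled wall (Section \ref{sec-evolution}) and estimate its traces on surfaces parallel to the walls (Section \ref{sec-traces}). Across a thin layer, the unknown flow causes only a small \emph{relative} error in the transfer of the vorticity and, once the vorticity is under control, in the transfer of the normal velocity. This permits two high-gain loops per layer. The admissible thickness does not depend on the gains that have been used before, so that finitely many layers lead from one wall to the other (Section \ref{sec-cascade}). We then replace this cascade by a rational transfer function with Dirichlet inputs (Section \ref{sec-transfer}) and obtain the main result, Theorem \ref{thm-main} (Section \ref{sec-main}).

Bounded solutions with steady analytic data have the required regularity. Thus, for the plane flow past a cylinder inside a concentric circle, one controller on the cylinder locally stabilizes every steady state and every trajectory on the attractor, for all Reynolds numbers below a given bound. All that it needs to know about the target is the finitely many signals that its sensors would read there.

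As for earlier work on flows, the Riccati-based designs \cite{Ray06,RayT10} are made for one steady state, and the backstepping designs \cite{VazK07,Krs26} for the Poiseuille profile. Closest to our result is the work of Rodrigues \cite{Rod15}, who stabilizes time dependent solutions in general smooth domains from an arbitrary open part of the boundary. There, the actuators depend only on a bound for the target. The feedback operator, however, is time-varying, acts on the full state, and is obtained from an optimal control problem along the future of the target. Feedback laws that do not use the target's linearization are known for actuators inside the fluid; see \cite{AzoOT14,PriR26}. Their boundary counterparts \cite{BalLK01,DelP26} rest on energy estimates, whose dissipation does not grow without bound with the gain. We are not aware of a linear time-invariant boundary controller that has been shown to cover arbitrarily large sets of base flows.

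For general systems, a compact family of stabilizable plants need not admit a common linear controller; see \cite{ShaHW26} for a recent account in discrete time. The classical positive results concern minimum phase plants with a common behavior at high frequencies \cite{Kwa82,WeiB88}; see \cite{LogO87} for high-gain control in infinite dimensions. We borrow this principle and the practice of closing loops successively, although here the relative degree is infinite and there are infinitely many coupled channels. Our exponential weights follow the proofs of the Cauchy-Kovalevskaya theorem \cite{Nir72}. Integrating some modes forward and others backward against such a weight is familiar from inverse problems \cite{SylU87}. The final controller has the form of a Youla parametrization \cite{YouJB76} for the Stokes system.

Our contribution has two parts. First, we prove an a priori estimate for a cascade of outputs which holds uniformly over the whole class of Oseen systems (Proposition \ref{prop-cascade}). Second, we derive from it a finite dimensional output feedback for these systems and, locally, for the Navier-Stokes equations. In the geometries and the regularity class considered, this removes the smallness of the linearization error that is needed in \cite{Hei19}, as well as the stationarity of the base flow and the Robin relaxation of the boundary condition.

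\section{Problem Setup}\label{sec-setup}

\subsection{The System Equations}
Let $d\in\{2,3\}$ and $\mathbb T=\R/2\pi\mathbb Z$. We consider the domain $\Omega=\mathbb T^{d-1}\times(0,\ell)$ with coordinates $(x,y)$ and with the line element $r_1(y)^2\mathrm dx_1^2+r_2^2\mathrm dx_2^2+\mathrm dy^2$, where $x_2$ is omitted for $d=2$.

\begin{ass}\label{ass-geometry}
The factor $r_2$ is a positive constant. The factor $r_1$ is either a positive constant, or $r_1(y)=r_0\pm y$ is positive on $[0,\ell]$.
\end{ass}

In the first case $\Omega$ is a periodic channel. In the second case it is an annulus or the axially periodic gap between two coaxial cylinders. We write $\Gamma_a$ for the surface $\{y=a\}$ and $\Omega_a$ for $\{0<y<a\}$. The control acts on $\Gamma_\ell$, which is the inner cylinder if $r_1=r_0-y$.

For a viscosity $\nu>0$ and a base flow $U$, the Oseen system reads
\begin{subequations}\label{eq-plant}
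\begin{align}
\dot v-\nu\Delta v+(U\cdot\nabla)v+(v\cdot\nabla)U+\nabla p&=F,\quad \dive v=0\quad\text{in }\Omega,\\
v=0\text{ on }\Gamma_0,\qquad v&=\textstyle\sum_i u_i(t)\,b_i\text{ on }\Gamma_\ell,\label{eq-plant-bc}
\end{align}
\end{subequations}
with finitely many profiles $b_i$ of zero flux. The output $Cv$ is the vector of finitely many averages $\int_\Omega v\cdot\psi_j$, and the controller is
\begin{equation}\label{eq-controller}
\dot\xi=A_c\xi+B_cCv,\qquad u=C_c\xi,
\end{equation}
with constant real matrices. If $U$ solves the Navier-Stokes equations, then the deviation $v$ of the controlled flow from $U$ solves \eqref{eq-plant} with $F=-(v\cdot\nabla)v$.

An initial value $(v(0),\xi(0))$ is \emph{admissible} if $v(0)\in H^1(\Omega)$ is solenoidal and satisfies \eqref{eq-plant-bc} with $u=C_c\xi(0)$. A solution is \emph{strong} if $v\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ and $\xi\in H^1(0,T)$ for all $T>0$.

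\subsection{The Linearization Points}
We decompose vector fields in the orthonormal coordinate frame as $v=(v_\parallel,v_\perp)$, where $v_\perp$ is the component along $y$. The derivatives $\partial_x$ and $\partial_y$ act on these components, and $v_k(y)$, $k\in\mathbb Z^{d-1}$, denotes their Fourier coefficients in $x$.

\begin{defn}\label{def-class}
For $\rho,M>0$, the set $\mathcal U(\rho,M)$ consists of all real solenoidal fields $U$ on $\R\times\Omega$ with
\[
\|\partial_t^jU_k(t)\|_{W^{2,\infty}(0,\ell)}\le M\,(2j)!\,\rho^{-2j}e^{-\rho|k|}\quad\text{for all }t\in\R,\ j\ge0,\ k\in\mathbb Z^{d-1}.
\]
\end{defn}

The number $M$ may be large and $\rho$ may be small. No boundary condition and no momentum equation is imposed on $U$.

\subsection{Notation and Basic Definitions}
We fix $\rho$, $M$, and a decay rate $\alpha>0$. A rescaling of space and time only changes these three numbers, so that we may assume $\nu=1$ and $|r_1'|\le r_1/2$. We write $\omega=\curl v$ and give the formulas for $d=3$. They contain the plane case, where $\omega=\omega_\parallel$ is a scalar and $\omega_\perp=0$.

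Let $V^0$ be the space of solenoidal fields in $L^2(\Omega)$ that are tangent to both walls, and let $\Pi$ be the orthogonal projector onto it. We recall that $\Pi$ is bounded in $H^1$ and that the solenoidal fields in $C_c^\infty(\Omega)$ are dense in $V^0$; see \cite[Ch.~IV]{BoyF13}. Spaces are complexified where needed, and $\HH=\{s\in\mathbb C\colon\re s\ge1\}$.

In Sections \ref{sec-evolution}--\ref{sec-cascade}, all functions are Fourier transformed in $x$ and in $t$, with the time frequency $\beta$. We use three levels of norms:
\begin{itemize}
\item $|\cdot|$ is the modulus at fixed $(\beta,k,y)$;
\item $\|\cdot\|$ is the $L^2$ norm at fixed $\beta$, taken over $\Gamma_y$ for traces and over the current subdomain $\Omega_a$ for fields;
\item $\tn\cdot$ is the $L^2(\mathrm d\beta)$ norm of $\|\cdot\|$, or of a scalar function of $\beta$.
\end{itemize}
The norm of $L^2(\R;H^j(\Omega))$ is written $\tn\cdot_j$. In these three sections, $c$ denotes a constant that depends only on $\Omega$, $\rho$, $M$, and $\alpha$. Later on it may also depend on the objects that have been constructed from these data.

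\section{Oseen as an Evolution in the Wall Distance}\label{sec-evolution}

Let $\mathfrak L$ be the set of all operators
\[
Lv=(U\cdot\nabla)v+(v\cdot\nabla)U-\kappa v,\qquad U\in\mathcal U(\rho,M),\quad 0\le\kappa\le1+\alpha .
\]
Note that $L\in\mathfrak L$ implies $\vartheta L\in\mathfrak L$ for $0\le\vartheta\le1$. For $\gamma\ge1$ and $L\in\mathfrak L$, we consider
\begin{equation}\label{eq-shifted}
\dot v+\gamma v-\Delta v+Lv+\nabla p=F,\quad\dive v=0\quad\text{in }\R\times\Omega,\qquad v=0\text{ on }\Gamma_0,
\end{equation}
with no condition on $\Gamma_\ell$. We call a solution \emph{regular} if $v\in H^j(\R;H^3(\Omega))$ for all $j$ and $F\in L^2(\R;H^1(\Omega))$. Throughout Sections \ref{sec-evolution}--\ref{sec-cascade}, $v$ is a regular solution and $f:=F-Lv$. No constant depends on $\gamma$ or $L$.

With $s=\gamma+i\beta$ and $\eta_j=k_j/r_j(y)$, we define the symbols
\[
\sigma=|s|^{1/2},\qquad\Lambda=\sigma+|k|,\qquad\lambda=(1+|\eta|^2)^{1/2},\qquad\mu=(s+|\eta|^2)^{1/2}.
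\]
For $\zeta,\zeta'$ in the right half plane one has $\re\sqrt\zeta\ge\sqrt{\re\zeta}$ and $|\sqrt\zeta-\sqrt{\zeta'}|\le|\zeta-\zeta'|^{1/2}$. This gives
\begin{gather}
1\le\lambda\le\re\mu,\quad c^{-1}\Lambda\le\re\mu\le|\mu|\le c\Lambda,\quad\Lambda\le c\sigma\lambda,\quad|\partial_y\mu|+|\partial_y\lambda|\le c\lambda,\label{eq-symbols}\\
|\mu(\beta,k)-\mu(\beta',k')|+|\lambda(k)-\lambda(k')|\le c\,\bigl(|\beta-\beta'|^{1/2}+|k-k'|\bigr).\label{eq-hoelder}
\end{gather}

We collect the Cauchy data of the vorticity and the velocity on $\Gamma_y$ in
\[
w=(\omega^+,\omega^-,v^+,v^-),\qquad\omega^\pm=(\mu\pm\partial_y)\omega,\qquad v^\pm=(\lambda\pm\partial_y)v .
\]
Thus $|w|$ is equivalent to $\Lambda|\omega|+|\partial_y\omega|+\lambda|v|+|\partial_yv|$, and $w$ is continuous in $y$ with respect to $\tn\cdot$. The quantity that will be fed back is
\[
g=(g^\omega,g^v)=(\mu\omega_\parallel,\lambda v_\perp)=\tfrac12(\omega_\parallel^++\omega_\parallel^-,\;v_\perp^++v_\perp^-).
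\]
Since there is no flux through $\Gamma_y$, the component $g^v$ vanishes for $k=0$.

\begin{lem}\label{lem-constraints}
At every $(\beta,k,y)$ it holds that
\begin{gather}
|\partial_y\omega_\perp|\le c(|g^\omega|+|\omega_\perp|),\qquad|\omega^+|\le c(|g^\omega|+|\omega^-|+|v^+|+|v^-|),\label{eq-constr-one}\\
|w|\le c(|g|+|\omega^-|+|v^-|).\label{eq-constr-two}
\end{gather}
\end{lem}

\begin{proof}
The relation $\dive\omega=0$ reads $\partial_y\omega_\perp=-i\eta\cdot\omega_\parallel-(r_1'/r_1)\omega_\perp$, which is the first estimate. The second one follows from
\[
\omega_\parallel^+=2g^\omega-\omega_\parallel^-,\qquad\omega_\perp^+=\omega_\perp^-+2\partial_y\omega_\perp,\qquad|\omega_\perp|\le\lambda|v_\parallel|\le|v^+|+|v^-| .
\]
For $j=1,2$, the definition of $\omega$ gives $\partial_yv_j+(r_j'/r_j)v_j=i\eta_jv_\perp\pm\omega_{3-j}$, where the indices denote components. We insert $\partial_yv_j=\lambda v_j-v_j^-$ and use $\lambda+r_j'/r_j\ge\lambda/2$ to get $\lambda|v_\parallel|\le c(|g|+|v^-|)$. Hence $v^+=2\lambda v-v^-$ obeys the same bound, and \eqref{eq-constr-two} follows.
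\end{proof}

In components, $\Delta$ equals $\partial_y^2-|\eta|^2$ up to first order terms whose coefficients depend only on $y$. From $(s-\Delta)\omega=\curl f$, from $\Delta v=-\curl\omega$, and from \eqref{eq-symbols} we therefore obtain
\begin{equation}\label{eq-ode}
\partial_yw=\diag(\mu,-\mu,\lambda,-\lambda)\,w+G .
\end{equation}
Here the first two components of $G$ are $\pm(\partial_y^2-\mu^2)\omega+(\partial_y\mu)\omega$, and the last two are $\pm(\partial_y^2-\lambda^2)v+(\partial_y\lambda)v$. With $G^\omega$ and $G^v$ denoting these pairs, we have
\begin{equation}\label{eq-G}
|G^\omega|\le c\,(|w|+|\curl f|),\qquad|G^v|\le c|w| .
\end{equation}
The base flow enters only through
\begin{equation}\label{eq-curlL}
\curl Lv=(U\cdot\nabla)\omega+(v\cdot\nabla)\curl U-(\omega\cdot\nabla)U-(\curl U\cdot\nabla)v-\kappa\omega .
\end{equation}

We call a weight $W(\beta,k)\in(0,1]$ \emph{moderate} if
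\[
W(\beta,k)\le c\,\exp\Bigl(\frac\rho4\bigl(|\beta-\beta'|^{1/2}+|k-k'|\bigr)\Bigr)W(\beta',k')
\]
for all arguments. Examples are $\sigma^{-1}$ and, uniformly in $R\ge1$,
\[
m_R:=\min(1,\Lambda/R),
\]
since the corresponding ratios do not exceed $1+|\beta-\beta'|^{1/2}+|k-k'|$. The next lemma is the place where the analyticity of $U$ is used.

\begin{lem}\label{lem-weights}
For a moderate weight $W$, for almost all $y$, and for all $a$, it holds that
\begin{gather}
\tn{WG(y)}\le c\tn{Ww(y)}+c\tn{\curl F(y)},\label{eq-WG}\\
\tn{\sigma^{-1}f}\le\tn F+c\tn{\sigma^{-1}v}+c\tn{\sigma^{-1}\nabla v}\quad\text{on }\Omega_a.\label{eq-Wf}
\end{gather}
\end{lem}

\begin{proof}
Let $q(t,x)$ be a component of $U$, $\nabla U$, or $\nabla^2U$ at a fixed $y$. By \eqref{eq-G} and \eqref{eq-curlL}, it suffices to show that multiplication by $q$ is bounded in the norm $\tn{W\cdot}$. By Definition \ref{def-class},
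\[
\sup_t|\partial_t^jq_k|\le c\,(2j)!\,\rho^{-2j}\epsilon_k,\qquad\epsilon_k=(1+|k|)^2e^{-\rho|k|}.
\]
Let $\mathbf 1_n$ be the projector of $L^2(\R)$ onto the frequencies $\beta\in[n-\frac12,n+\frac12)$, and put $B_j=\mathbf 1_n(\partial_t^jq_k)\mathbf 1_{n'}$. From $\beta B_j-B_j\beta=-iB_{j+1}$ we get
\[
(n-n')B_j=-iB_{j+1}-(\beta-n)B_j+B_j(\beta-n').
\]
With $\varkappa=\max(0,|n-n'|-1)$, the operator norms thus satisfy $\varkappa\|B_j\|\le\|B_{j+1}\|$. Hence $\varkappa^j\|B_0\|\le c(2j)!\rho^{-2j}\epsilon_k$. We multiply by $(\rho/2)^{2j}/(2j)!$ and sum over $j$ to find $\cosh(\rho\sqrt\varkappa/2)\|B_0\|\le c\epsilon_k$.

On each frequency interval, $W(\beta,k)$ is comparable to $W(n,k)$. In the weighted norm, the block that maps $(n',k')$ to $(n,k)$ is therefore bounded by
\[
c\,e^{-\rho|n-n'|^{1/2}/4}\,e^{\rho|k-k'|/4}\epsilon_{k-k'} .
\]
This is summable in $(n-n',k-k')$, and Young's inequality concludes the proof.
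\end{proof}

\section{Regularity of the Traces}\label{sec-traces}

We measure the solution on $\Omega_a$ by the function $N_a=\|v\|+\sigma^{-1}\|\nabla v\|$ of $\beta$.

\begin{lem}\label{lem-energy}
There are $a_0\in(0,\ell)$ and $h_0\in(0,1]$ such that, for $a_0\le a\le a'\le\ell$ with $a'-a\le h_0$,
\begin{align}
N_a&\le c\|g(a)\|+c\sigma^{-2}\|f\|,\label{eq-N-pointwise}\\
\tn{N_{a_0}}&\le c(\tn{g(a_0)}+\tn F_1),\label{eq-N-start}\\
\tn{N_{a'}}&\le c(\tn{g(a')}+\tn{N_a}+\tn F_1).\label{eq-N-step}
\end{align}
\end{lem}

\begin{proof}
First let $a\in(0,\ell]$ be arbitrary and $g=g(a)$. We write $c_a$ for constants that may grow as $a\to0$ but stay bounded otherwise. If $\phi=0$ on $\Gamma_0$ and $\phi_\perp=0$ on $\Gamma_a$, then integration by parts shows that $\|\nabla\phi\|^2$ and $\|\curl\phi\|^2+\|\dive\phi\|^2$ differ by a curvature term of size $c\|\phi(a)\|^2\le c\|\phi\|\|\nabla\phi\|$. Thus, uniformly in $a$,
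\begin{equation}\label{eq-gaffney}
\|\nabla\phi\|\le c(\|\curl\phi\|+\|\dive\phi\|+\|\phi\|).
\end{equation}

As $v_\perp(a)$ has mean zero, there is a solenoidal $\tilde v$ with $\tilde v=0$ on $\Gamma_0$, $\tilde v_\perp=v_\perp$ on $\Gamma_a$, and $\|\tilde v\|_{H^1}\le c_a\|g\|$. We test $sv+\curl\omega+\nabla p=f$ with $\phi=v-\tilde v$. The pressure drops out and the boundary term involves only $\omega_\parallel(a)$, so that
\[
\bigl|s\|\phi\|^2+\|\curl\phi\|^2\bigr|\le\|f\|\|\phi\|+c_a\sigma^2\|g\|\|\phi\|+c_a\|g\|\|\phi\|_{H^1}.
\]
The left hand side is at least $(\sigma^2\|\phi\|^2+\|\curl\phi\|^2)/\sqrt2$. With \eqref{eq-gaffney} and $\sigma\ge1$ we arrive at
\[
N_a^2\le c_a\|g\|^2+c\,\sigma^{-2}\|f\|\,(\|v\|+c_a\|g\|).
\]
This implies \eqref{eq-N-pointwise} for $a$ bounded away from zero. If instead we integrate in $\beta$ and use \eqref{eq-Wf}, we obtain
\begin{equation}\label{eq-N-int}
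\tn{N_a}\le c_a\tn g+c\tn F_1+c\tn{\sigma^{-1}v}.
\end{equation}

By Poincar\'e's inequality, $\tn{\sigma^{-1}v}\le ca\tn{N_a}$ on $\Omega_a$. So the last term of \eqref{eq-N-int} can be absorbed for a small $a=a_0$, which proves \eqref{eq-N-start}. Finally, $\|v(y)\|\le c\|\nabla v\|_{L^2(\Omega_{a'})}$ for $y\le a'$, so that on $\Omega_{a'}$
\[
\tn{\sigma^{-1}v}\le\tn{N_a}+c(a'-a)^{1/2}\tn{N_{a'}}.
\]
Thus \eqref{eq-N-int} at $a'$ gives \eqref{eq-N-step} if $h_0$ is small.
\end{proof}

The components $\omega^-$ and $v^-$ decay in the direction of increasing $y$ and are therefore smoother than $w$. We record this in
\[
w_\star:=|g|+\Lambda^{1/4}|\omega^-|+\lambda^{1/4}|v^-|,
\]
which dominates $|w|$ up to a constant by \eqref{eq-constr-two}.

\begin{lem}\label{lem-trace}
For $a\in[a_0,\ell]$ and $R\ge1$ it holds that
\[
\tn{m_Rw_\star(a)}\le c\tn{m_R^{1/4}g(a)}+cR^{-1/4}\bigl(\tn{N_a}+\tn F_1\bigr).
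\]
\end{lem}

\begin{proof}
We write $g=g(a)$ and $N=N_a$. Let $\chi(y)\in[0,1]$ be smooth with $\chi=0$ near $0$ and $\chi=1$ for $y\ge a_0/2$. On $\Omega_a$ we put
\begin{gather*}
Z=\sigma\|\chi^2\omega\|+\|\chi^2\nabla\omega\|+\|\chi^2\nabla v\|+\|v\|,\\
e_1=\|\chi^2\curl f\|,\qquad e=e_1+\sigma^{-1}\|f\|.
\end{gather*}
Note that
\begin{equation}\label{eq-chi}
\|\chi\omega\|^2\le\|\chi^2\omega\|\,\|\omega\|\le cZN .
\end{equation}

\emph{Step 1: the traces in terms of $Z$.} We integrate the equation for $\omega^-$ in \eqref{eq-ode} up to $a$ and average over the starting point in $[a_0/2,a_0]$. This gives
\[
|\omega^-(a)|\le c\int_{a_0/2}^ae^{-(a-y)\Lambda/c}\,(|\omega^-|+|G^\omega|)\dd y,
\]
and the same holds for $v^-$ with $\lambda$ and $G^v$. On this strip the $L^2$ norm of $w$ is at most $cZ$. By \eqref{eq-G} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq-minus}
\|\Lambda^{1/2}\omega^-(a)\|\le c(Z+e_1),\qquad\|\lambda^{1/2}v^-(a)\|\le cZ .
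\end{equation}
With \eqref{eq-constr-two} it follows that
\begin{equation}\label{eq-wa}
\|w(a)\|\le c(\|g\|+Z+\sigma^{-1/2}e_1).
\end{equation}

\emph{Step 2: an estimate for $Z$.} Testing $(s-\Delta)\omega=\curl f$ with $\chi^4\omega$ yields
\[
\sigma^2\|\chi^2\omega\|^2+\|\chi^2\nabla\omega\|^2\le c\|\chi^2\omega\|e_1+cZ\|\chi\omega\|+c\Bigl|\int_{\Gamma_a}\partial_y\omega\cdot\bar\omega\Bigr| .
\]
The tangential part of the boundary integral is at most $c\|w(a)\|\|g\|$. By \eqref{eq-constr-one}, the normal part is at most $c\|w(a)\|\|g\|+c\|\omega(a)\|^2$. The trace inequality for $\chi^2\omega$ gives $\|\omega(a)\|^2\le c\|\chi\omega\|(Z+\|\chi\omega\|)$. Moreover, \eqref{eq-gaffney} applied to $\chi^2(v-\tilde v)$, with $\tilde v$ from the previous proof, gives $\|\chi^2\nabla v\|\le c(\|\chi^2\omega\|+N+\|g\|)$. We combine these bounds with \eqref{eq-chi} and \eqref{eq-wa} and absorb the powers of $Z$ below two:
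\begin{equation}\label{eq-Z}
Z^2\le c\bigl(\|g\|^2+N^2+(\sigma^{-1/2}\|g\|+\|\chi^2\omega\|)\,e_1\bigr).
\end{equation}

We use \eqref{eq-Z} twice. With $\|\chi^2\omega\|\le Z/\sigma$ and \eqref{eq-N-pointwise}, it gives
\begin{equation}\label{eq-Z-pointwise}
Z\le c(\|g\|+\sigma^{-1/2}e)
\end{equation}
at each $\beta$. Next, \eqref{eq-curlL} and Plancherel's theorem show that $\tn{e_1}\le c(\tn Z+\tn F_1)$. Integrating \eqref{eq-Z} in $\beta$ and using \eqref{eq-chi}, we get
\[
\tn Z^2\le c\tn g^2+c\tn N^2+c\bigl(\tn g+\tn Z^{1/2}\tn N^{1/2}\bigr)\bigl(\tn Z+\tn F_1\bigr).
\]
Hence $\tn Z\le c(\tn g+\tn N+\tn F_1)$ and, by \eqref{eq-Wf},
\begin{equation}\label{eq-e}
\tn e\le c(\tn g+\tn N+\tn F_1).
\end{equation}

\emph{Step 3: the weight.} The factor $\epsilon=\min(1,\sigma/R)^{1/4}$ does not depend on $k$. Using $m_R\le(\Lambda/R)^{1/4}$ and $\Lambda\le c\sigma\lambda$, we have
\[
m_R\Lambda^{-1/4}\le R^{-1/4}\le\epsilon\le m_R^{1/4},\qquad m_R\lambda^{-1/4}\le c\epsilon,\qquad\epsilon\sigma^{-1/2}\le R^{-1/4}.
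\]
Therefore \eqref{eq-minus} and \eqref{eq-Z-pointwise} imply
\[
\|m_Rw_\star(a)\|\le\|m_Rg\|+cR^{-1/4}e_1+c\epsilon Z\le c\|m_R^{1/4}g\|+cR^{-1/4}e .
\]
The claim follows from \eqref{eq-e} and $R^{-1/4}\le m_R^{1/4}$.
\end{proof}

\section{A Cascade of Feedback Loops}\label{sec-cascade}

For a layer $a<y<a'$ we define the nominal amplification factors
\[
E^\omega=\exp\int_a^{a'}\mu\dd y,\qquad E^v=\exp\int_a^{a'}\lambda\dd y .
\]
They describe the transfer of $g$ across the layer up to a small relative error.

\begin{lem}\label{lem-layer}
If $h_0$ is small enough, then for $a_0\le a<a'\le\ell$ with $h=a'-a\le h_0$, and for $m=m_R$ with any $R\ge1$,
\begin{align}
\tn{m\,(g^\omega(a)-g^\omega(a')/E^\omega)}&\le ch^{1/4}\tn{mw_\star(a)}+c\tn F_1,\label{eq-layer-one}\\
\tn{m\,(g^v(a)-g^v(a')/E^v)}&\le ch^{1/4}\bigl(\tn{mw_\star(a)}+\tn{mg^\omega(a')}\bigr)+c\tn F_1.\label{eq-layer-two}
\end{align}
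\end{lem}

\begin{proof}
For $y\in[a,a']$ we take $W(y)=m\exp(-\int_a^y\re\mu)$ in the proof of \eqref{eq-layer-one}, and $W(y)=m\exp(-\int_a^y\lambda)$ in the proof of \eqref{eq-layer-two}. By \eqref{eq-hoelder}, both weights are moderate if $h_0$ is small. In either case we put $X=\max_y\tn{W(y)w(y)}$, which is finite, and $I=\int_a^{a'}\tn{W(y)G(y)}\dd y$. By \eqref{eq-WG},
\begin{equation}\label{eq-I}
I\le chX+c\tn F_1 .
\end{equation}

\emph{The vorticity.} All four rates in \eqref{eq-ode} have a real part of at most $\re\mu$. Variation of constants from $y=a$ thus gives $X\le\tn{mw(a)}+I$. For small $h_0$ we conclude from \eqref{eq-I} that $I\le ch\tn{mw_\star(a)}+c\tn F_1$. The same formula for $\omega^+$ and $\omega^-$ shows that
\[
g^\omega(a')/E^\omega-g^\omega(a)=\tfrac12\bigl((E^\omega)^{-2}-1\bigr)\omega_\parallel^-(a)+r,\qquad\tn{mr}\le cI .
\]
Since $|(E^\omega)^{-2}-1|\le\min(2,ch\Lambda)\le c(h\Lambda)^{1/4}$, this proves \eqref{eq-layer-one}.

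\emph{The normal velocity.} The rates of $\omega^-$, $v^+$, and $v^-$ have a real part of at most $\lambda$. Integrating them forward from $a$, we get
\[
\tn{W(y)\,(\omega^-,v^+,v^-)(y)}\le\tn{mw(a)}+I .
\]
The rate of $\omega^+$ has a real part of at least $\lambda$. Integrating it backward from $a'$, we get
\[
\tn{W(y)\omega^+(y)}\le\tn{W(a')\omega^+(a')}+I .
\]
We bound $\omega^+(a')$ by \eqref{eq-constr-one} and use $W(a')\le m$. Altogether,
\[
X\le c(\tn{mw(a)}+\tn{mg^\omega(a')}+I),
\]
and by \eqref{eq-I}, for small $h_0$,
\[
I\le ch(\tn{mw_\star(a)}+\tn{mg^\omega(a')})+c\tn F_1 .
\]
As above,
\[
g^v(a')/E^v-g^v(a)=\tfrac12\bigl((E^v)^{-2}-1\bigr)v_\perp^-(a)+r,\qquad\tn{mr}\le cI,
\]
and $|(E^v)^{-2}-1|\le c(h\lambda)^{1/4}$ gives \eqref{eq-layer-two}.
\end{proof}

The last trace in \eqref{eq-layer-two} is the reason why the vorticity loop is closed first. The gain for the normal velocity is then chosen much larger.

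For $R\ge1$ we define the filter
\[
\theta_R(s,k)=\exp\bigl(-(s/R^2)^{3/4}\bigr)\quad\text{for }|k|\le R,\qquad\theta_R(s,k)=0\quad\text{for }|k|>R .
\]
It is holomorphic for $\re s>0$. There we have $\re s^{3/4}\ge|s|^{3/4}/3$, so that
\begin{equation}\label{eq-theta}
|\theta_R|\le\exp\bigl(-\tfrac13(\sigma/R)^{3/2}\bigr)<1,\qquad|1-\theta_R|\le2m_R .
\end{equation}
We call a multiplier $D(s,k)$ a \emph{gain} if
\begin{itemize}
\item it vanishes for all but finitely many $k$,
\item it is holomorphic for $\re s>0$, with $D(\bar s,-k)=\overline{D(s,k)}$, and
\item it decays on $\HH$ faster than any power of $|s|$.
\end{itemize}
Since $|E^\omega|$ and $E^v$ are at most $e^{c\Lambda}$, their products with $\theta_R/(1-\theta_R)$ are gains.

\begin{prop}\label{prop-cascade}
There are positions $a_0<a_1<\dots<a_J=\ell$, gains $D_j=\diag(D_j^\omega,D_j^v)$, and a constant $K$, all depending only on $\Omega$, $\rho$, $M$, and $\alpha$, with the following property. Define
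\begin{equation}\label{eq-cascade}
z_0=g(a_0),\qquad z_j=g(a_j)+D_jz_{j-1},\quad j=1,\dots,J .
\end{equation}
Then, for all $\gamma\ge1$ and $L\in\mathfrak L$, every regular solution of \eqref{eq-shifted} satisfies
\[
\tn v_0\le K(\tn{z_J}+\tn F_1).
\]
\end{prop}

\begin{proof}
We take equidistant positions with a spacing $h\le h_0$ that will be fixed below. We construct the gains inductively such that
\begin{equation}\label{eq-induction}
\tn{N_{a_j}}+\tn{\Lambda(z_j-g(a_j))}\le K_j(\tn{z_j}+\tn F_1)
\end{equation}
holds with a constant $K_j$ that is independent of $\gamma$, $L$, and $v$. For $j=0$ this is \eqref{eq-N-start}, and for $j=J$ it implies the claim.

Assume \eqref{eq-induction} for some $j<J$. We write $a=a_j$, $a'=a_{j+1}$, $z=z_j$, $z'=z_{j+1}$, $D=D_{j+1}$, and we choose, in this order,
\begin{align*}
R&=\bigl((K_j+1)/h\bigr)^4,&D^\omega&=E^\omega\theta_R/(1-\theta_R),\\
R'&=\max\bigl(R,\ \sup\nolimits_{s\in\HH,\,k}\Lambda|D^\omega|\bigr),&D^v&=E^v\theta_{R'}/(1-\theta_{R'}).
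\end{align*}
With $\theta=\diag(\theta_R,\theta_{R'})$ and $E=\diag(E^\omega,E^v)$, the relation $z'=g(a')+Dz$ is equivalent to
\begin{equation}\label{eq-identity}
z=(1-\theta)\Bigl[E^{-1}z'+\bigl(z-g(a)\bigr)+\bigl(g(a)-E^{-1}g(a')\bigr)\Bigr].
\end{equation}

Let $S=\tn z+\tn F_1$, and let $m$ be $m_R$ or $m_{R'}$. Since $m\le m^{1/4}\le\Lambda R^{-1/4}$, the hypothesis \eqref{eq-induction} and the choice of $R$ give
\[
\tn{m^{1/4}(z-g(a))}\le hS,\qquad R^{-1/4}(\tn{N_a}+\tn F_1)\le hS .
\]
By Lemma \ref{lem-trace} it follows that
\[
\tn{mw_\star(a)}\le cS,
\]
where $c$ does \emph{not} depend on $K_j$. By the choice of $R'$ we have $m_{R'}|D^\omega|\le1$. Since $g(a')=z'-Dz$, this gives
\[
\tn{m_{R'}g^\omega(a')}\le\tn{z'}+\tn z .
\]
Now we estimate the two components of \eqref{eq-identity} by means of \eqref{eq-theta} and $|E^{-1}|\le1$. We use \eqref{eq-layer-one} with $m_R$ and \eqref{eq-layer-two} with $m_{R'}$. The result is
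\[
\tn z\le c\tn{z'}+ch^{1/4}\tn z+c\tn F_1
\]
with a constant $c$ that is independent of $j$, $h$, and $K_j$. We fix $h$ such that $ch^{1/4}\le1/2$ and obtain
\begin{equation}\label{eq-z-step}
\tn z\le2c(\tn{z'}+\tn F_1).
\end{equation}

As $\Lambda D$ is bounded, \eqref{eq-z-step} bounds $\tn{\Lambda(z'-g(a'))}=\tn{\Lambda Dz}$, and hence $\tn{g(a')}$, by a multiple of $\tn{z'}+\tn F_1$. By \eqref{eq-induction} and \eqref{eq-z-step} the same is true for $\tn{N_a}$, and by \eqref{eq-N-step} for $\tn{N_{a'}}$. This is \eqref{eq-induction} for $j+1$.
\end{proof}

\section{Transfer Functions and Rational Approximation}\label{sec-transfer}

The condition $z_J=0$ is a feedback for the vorticity and the normal velocity on $\Gamma_\ell$. We express it as a transfer function from the force to the velocity, in which form it can be approximated.

Let $A_0$ and $A_1$ be the nonnegative self-adjoint operators in $V^0$ that belong to the form $\int_\Omega\curl v\cdot\curl\bar\phi$, on $V^0\cap H_0^1$ and on $\{v\in V^0\cap H^1\colon v=0\text{ on }\Gamma_0\}$, respectively. Thus $A_0$ is the Stokes operator, and $A_1$ has the conditions $\omega_\parallel=0$ and $v_\perp=0$ on $\Gamma_\ell$.

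For both operators, $(1+A_i)v\in H^j$ implies $v\in H^{j+2}$ for $j=0,1$, with the corresponding estimate; see \cite[Ch.~IV]{BoyF13}. In our geometry this also follows from difference quotients in $x$, after which the $y$-derivatives can be read off from the equations. With the spectral theorem, the resolvents $S_i(s)=(s+A_i)^{-1}$ satisfy, for $s\in\HH$,
\begin{equation}\label{eq-resolvent}
\|S_i(s)f\|_{H^j}\le c|s|^{j/2-1}\|f\|_{L^2}\quad(j=0,1,2),\qquad\|S_i(s)f\|_{H^3}\le c|s|\|f\|_{H^1}.
\end{equation}

Let $\mathcal G$ be the finite dimensional space of all data $(g^\omega,g^v)$ that are supported in a symmetric finite set of $k$ containing the support of $D_J$, and for which $g^v$ vanishes at $k=0$. For $\mathsf g\in\mathcal G$, let $P_1(s)\mathsf g$ be the solution of
\begin{equation}\label{eq-stokes-hom}
sv-\Delta v+\nabla p=0,\quad\dive v=0,\quad v=0\text{ on }\Gamma_0,
\end{equation}
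with $g(\ell)=\mathsf g$. It has the form $\tilde v-S_1(s)\Pi(s-\Delta)\tilde v$ with a smooth solenoidal lift $\tilde v$ of the data. So $P_1(s)$ is holomorphic and grows at most polynomially as a map into $H^3$.

By \eqref{eq-cascade} we can write $z_J=g(\ell)-\Theta(s)v$. Here $\Theta(s)v=-D_Jz_{J-1}$ is defined for solenoidal $v\in H^2$ that vanish on $\Gamma_0$ and has values in $\mathcal G$. The operator $\Theta(s)$ is holomorphic, and its norm decays on $\HH$ faster than any power of $|s|$.

\begin{lem}\label{lem-T}
The matrix $I-\Theta(s)P_1(s)$ has a uniformly bounded inverse on $\HH$. The holomorphic function
\[
T=S_1+P_1(I-\Theta P_1)^{-1}\Theta S_1
\]
obeys the bounds \eqref{eq-resolvent} and $\overline{T(s)f}=T(\bar s)\bar f$. For $f\in V^0$, the field $v=T(s)f$ is solenoidal, vanishes on $\Gamma_0$, and satisfies $sv-\Delta v+\nabla p=f$ and $z_J=0$.
\end{lem}

\begin{proof}
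Let $\mathsf g=\Theta(s_0)P_1(s_0)\mathsf g$ with $s_0=\gamma+i\beta_0\in\HH$. We apply Proposition \ref{prop-cascade}, with $L=0$ and $F=0$, to the solution whose Fourier transform is $\psi(\beta)P_1(\gamma+i\beta)\mathsf g$, where $\psi\in C_c^\infty(\R)$ has $L^2$ norm one. As the support of $\psi$ shrinks to $\beta_0$, we have $\tn{z_J}\to0$. Hence $P_1(s_0)\mathsf g=0$ and $\mathsf g=0$. So the matrix is invertible on $\HH$, and it tends to $I$ at infinity.

The second summand of $T$ decays faster than any power as a map from $V^0$ to $H^3$, which gives the bounds. The symmetry is inherited from the gains. Finally, $v=Tf$ has the data $g(\ell)=(I-\Theta P_1)^{-1}\Theta S_1f$. Therefore $\Theta v=\Theta S_1f+\Theta P_1g(\ell)=g(\ell)$.
\end{proof}

Let $\mathbf T$ be the operator on functions of time with the symbol $T(1+i\beta)$. It is bounded from $L^2(\R;V^0)$ to $L^2(\R;H^2)$, and it is causal by the Paley-Wiener theorem.

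\begin{lem}\label{lem-invertible}
For every $L\in\mathfrak L$, the operator $I+\Pi L\mathbf T$ is invertible on $L^2(0,\infty;V^0)$. The inverses are uniformly bounded.
\end{lem}

\begin{proof}
Let $f\in L^2(\R;V^0)$ have a compactly supported Fourier transform. We put $v=\mathbf Tf$ and $\Phi=f+\Pi Lv$. Then $Lv\in H^j(\R;H^1)$ for all $j$. By Lemma \ref{lem-T}, the function
\[
v':=v-\mathbf T\Phi=-\mathbf T\Pi Lv
\]
is thus a regular solution of \eqref{eq-shifted} with $\gamma=1$, $F=-L\mathbf T\Phi$, and $z_J=0$. Since $\tn F_1\le c\tn{\mathbf T\Phi}_2\le c\tn\Phi_0$, Proposition \ref{prop-cascade} gives $\tn{v'}_0\le c\tn\Phi_0$, and so $\tn v_0\le c\tn\Phi_0$. By interpolation,
\[
\tn f_0\le\tn\Phi_0+c\tn v_0^{1/2}\tn v_2^{1/2}\le\tn\Phi_0+c\tn\Phi_0^{1/2}\tn f_0^{1/2}.
\]
Hence $\tn f_0\le c\tn{(I+\Pi L\mathbf T)f}_0$, and by density this holds for all $f\in L^2(\R;V^0)$.

By causality, the operators $I+\vartheta\Pi L\mathbf T$, $0\le\vartheta\le1$, leave the subspace $L^2(0,\infty;V^0)$ invariant. As $\vartheta L\in\mathfrak L$, they all obey this lower bound. For $\vartheta=0$ we have the identity, and the method of continuity concludes the proof.
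\end{proof}

Let $\mathcal B_n$ be the space of wall velocities on $\Gamma_\ell$ with zero flux and with Fourier modes $|k|\le n$. For $b\in\mathcal B_n$, let $P_0(s)b$ be the solution of \eqref{eq-stokes-hom} with $v=b$ on $\Gamma_\ell$. By lifting the data and \eqref{eq-resolvent}, its $H^1$ norm grows at most like $|s|^{1/2}$.

\begin{lem}\label{lem-rational}
For every $\varepsilon>0$ there are an $n$, finitely many real solenoidal $\varphi_j\in C_c^\infty(\Omega)$, and real rational functions $Q_j$ with values in $\mathcal B_n$, with poles in $(-\infty,0]$, and of order $O(|s|^{-2})$ at infinity, such that
\[
\tilde T(s)f:=S_0(s)f+P_0(s)\sum_jQ_j(s)\,(f,\varphi_j)_{L^2}
\]
satisfies $\sup_{s\in\HH}\|\tilde T(s)-T(s)\|_{\mathcal L(V^0,H^1)}\le\varepsilon$.
\end{lem}

\begin{proof}
All approximations below are uniform on $\HH$. Let $\pi_n$ be the truncation to $|k|\le n$. By \eqref{eq-resolvent}, $T-S_0$ is uniformly bounded as a map into $H^2$. So it differs from $\pi_n(T-S_0)$ by at most $c/n$ in $\mathcal L(V^0,H^1)$. Since $\pi_n(T-S_0)f$ solves \eqref{eq-stokes-hom}, we have
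\[
\pi_n(T-S_0)=P_0Q,\qquad Q(s)f:=\pi_nT(s)f|_{\Gamma_\ell}\in\mathcal B_n .
\]
We fix a large $n$. Both $Q$ and $P_0Q$ vanish at infinity. Hence $P_0Q$ is close to $(1+\epsilon s)^{-2}P_0Q$ for a small $\epsilon>0$, which we also fix. Now $(1+\epsilon s)^{-2}P_0(s)$ is bounded on $\HH$, so that it remains to approximate $Q$ in $\mathcal L(V^0,\mathcal B_n)$.

As a function of $\zeta=1/s$, the operator $Q$ is continuous on the disc $|\zeta-\frac12|\le\frac12$ and holomorphic inside. So it is the uniform limit of the Fej\'er means of its Taylor series at $\frac12$. These are polynomials in $1/s$. Their coefficients are real by the symmetry of $T$, and each coefficient is a finite sum of terms $(\cdot,\phi)_{L^2}\,b$ with real $\phi\in V^0$ and $b\in\mathcal B_n$. Finally, we approximate each $\phi$ by a solenoidal field in $C_c^\infty(\Omega)$.
\end{proof}

\section{Unknown Linearization and Robust Stabilization}\label{sec-main}

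We are now in a position to prove the main theorem.

\begin{thm}\label{thm-main}
Let $d\in\{2,3\}$, let $\Omega$ be as in Assumption \ref{ass-geometry}, and let $\nu,\rho,M,\alpha>0$. Then there exist
\begin{itemize}
\item finitely many real profiles $b_i$ on $\Gamma_\ell$, which are trigonometric polynomials of zero flux,
\item finitely many real sensor weights $\psi_j\in C_c^\infty(\Omega)$,
\item a controller \eqref{eq-controller} with a Hurwitz matrix $A_c$, and constants $c_*,\delta>0$,
\end{itemize}
such that the following holds for every $U\in\mathcal U(\rho,M)$ and, more generally, for every real $U$ within the distance $\delta$ of $\mathcal U(\rho,M)$ in $L^\infty(\R;W^{1,\infty}(\Omega))$.
\begin{enumerate}
\item[(i)] For every admissible initial value and every $F$ with $e^{\alpha t}F\in L^2(0,\infty;L^2)$, the closed loop \eqref{eq-plant}--\eqref{eq-controller} has a unique strong solution. For all $t\ge0$,
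\[
\|v(t)\|_{H^1}+|\xi(t)|\le c_*e^{-\alpha t}\bigl(\|v(0)\|_{H^1}+|\xi(0)|+\|e^{\alpha\,\cdot}F\|_{L^2(0,\infty;L^2)}\bigr).
\]
\item[(ii)] For every admissible initial value with $\|v(0)\|_{H^1}+|\xi(0)|\le\delta$, the nonlinear closed loop, in which $F=-(v\cdot\nabla)v$, has a unique strong solution. For all $t\ge0$,
\[
\|v(t)\|_{H^1}+|\xi(t)|\le c_*e^{-\alpha t}\bigl(\|v(0)\|_{H^1}+|\xi(0)|\bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $Lv=(U\cdot\nabla)v+(v\cdot\nabla)U-(1+\alpha)v$. Let $\tilde{\mathbf T}$ be the causal operator with the symbol $\tilde T(1+i\beta)$ from Lemma \ref{lem-rational}. By Lemma \ref{lem-invertible} and a Neumann series, we can fix $\varepsilon$ and $\delta$ such that $I+\Pi L\tilde{\mathbf T}$ has a uniformly bounded inverse on $L^2(0,\infty;V^0)$ for all $U$ under consideration.

\emph{The controller.} We take a real basis of $\mathcal B_n$ as the profiles, and the fields $\varphi_j$ and $\Delta\varphi_j$ as the sensor weights. In terms of the Laplace variable $\zeta$, we define the feedback
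\begin{equation}\label{eq-feedback}
\sum_i\hat u_ib_i=\sum_jQ_j(s)\bigl[s\,(\hat v,\varphi_j)_{L^2}-(\hat v,\Delta\varphi_j)_{L^2}\bigr],\qquad s=\zeta+1+\alpha .
\end{equation}
This transfer function is real, rational, and strictly proper. Let $(A_c,B_c,C_c)$ be a minimal realization. The eigenvalues of $A_c$ lie in $(-\infty,-1-\alpha]$.

From now on we write $(v,\xi)$ for $e^{\alpha t}(v,\xi)$. The closed loop becomes
\begin{equation}\label{eq-nominal}
\dot v+v-\Delta v+\nabla p=f,\qquad\dot\xi=(A_c+\alpha)\xi+B_cCv,\qquad u=C_c\xi,
\end{equation}
with $\dive v=0$, with \eqref{eq-plant-bc}, and with
\begin{equation}\label{eq-loop}
f=\Pi(e^{\alpha t}F-Lv).
\end{equation}
In these variables, the feedback is \eqref{eq-feedback} with $s=\zeta+1$.

\emph{The system \eqref{eq-nominal} for a given $f$.} Let $\tilde b_i$ be smooth solenoidal extensions of the $b_i$ that vanish on $\Gamma_0$. We use the state $(v-\sum_iu_i\tilde b_i,\xi)$, whose first component lies in $V^0$. Since $\dot u=C_c\dot\xi$ is a bounded function of this state, the generator is a bounded perturbation of $\diag(-A_0,0)$. So it has a compact resolvent and generates an analytic semigroup.

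Let $(v,\xi)$ be an eigenvector for an eigenvalue $\zeta$ with $\re\zeta\ge0$. Testing the equation for $v$ with $\varphi_j$ shows that the brackets in \eqref{eq-feedback} vanish. As $\zeta$ is not an eigenvalue of $A_c+\alpha$, we get $u=0$, then $v=0$, and then $\xi=0$. Hence the semigroup is exponentially stable.

Let $\mathcal X$ be the space of all $(v,\xi)$ with $v\in L^2(0,\infty;H^2)\cap H^1(0,\infty;L^2)$ and $\xi\in H^1(0,\infty)$. Its norm dominates $\sup_t(\|v(t)\|_{H^1}+|\xi(t)|)$. By maximal $L^2$ regularity for stable analytic semigroups in Hilbert spaces \cite[Part II]{BenDDM07}, the system \eqref{eq-nominal} has a unique solution in $\mathcal X$ for all admissible initial values and all $f\in L^2(0,\infty;V^0)$, with
\begin{equation}\label{eq-maxreg}
\|(v,\xi)\|_{\mathcal X}\le c\bigl(\|v(0)\|_{H^1}+|\xi(0)|+\|f\|_{L^2(0,\infty;L^2)}\bigr).
\end{equation}
For a zero initial value, the brackets in \eqref{eq-feedback} equal $(\hat f,\varphi_j)_{L^2}$, so that $\hat v=\tilde T(s)\hat f$. In general, therefore, $v=v^0+\tilde{\mathbf T}f$, where $v^0$ is the solution for $f=0$.

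\emph{Proof of (i).} Equation \eqref{eq-loop} now reads
\[
(I+\Pi L\tilde{\mathbf T})f=\Pi(e^{\alpha t}F-Lv^0).
\]
It has a solution $f\in L^2(0,\infty;V^0)$ that is bounded by the data, uniformly in $U$. Then \eqref{eq-maxreg} gives the estimate, even in the norm of $\mathcal X$.

\emph{Proof of (ii).} In the scaled variables, the forcing in \eqref{eq-loop} is $-e^{-\alpha t}(v\cdot\nabla)v$. For $d\le3$ we have
\begin{equation}\label{eq-bilinear}
\|(v\cdot\nabla)v'\|_{L^2}\le c\|v\|_{H^1}\|v'\|_{H^1}^{1/2}\|v'\|_{H^2}^{1/2}.
\end{equation}
So the forcing is given by a bounded bilinear map from $\mathcal X\times\mathcal X$ to $L^2(0,\infty;L^2)$. After decreasing $\delta$, the contraction principle and (i) yield a solution with the claimed bound.

On an interval of length $T\le1$, the terms $Lv$ and $(v\cdot\nabla)v$ are Lipschitz continuous on bounded sets of strong solutions, with a constant of order $T^{1/4}$. This and \eqref{eq-maxreg} give the uniqueness in both cases.
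\end{proof}

For actual flows, the regularity in Definition \ref{def-class} follows from a bound in $H^1$.

\begin{cor}\label{cor-nse}
Let $\Omega$ be as in Assumption \ref{ass-geometry} and let $\nu,\rho_0,M_0,\alpha>0$. There is one choice of profiles, sensors, controller, and constants such that Theorem \ref{thm-main} (i) and (ii) hold for every solution $U$ of
\[
\dot U-\nu\Delta U+(U\cdot\nabla)U+\nabla P=f_0,\quad\dive U=0\quad\text{in }\R\times\Omega,\qquad U=U_\Gamma\text{ on }\partial\Omega,
\]
with $\sup_{t\in\R}\|U(t)\|_{H^1}\le M_0$ and with any time independent data that satisfy
\[
\|(f_0)_k\|_{H^1(0,\ell)}+|(U_\Gamma)_k|\le M_0e^{-\rho_0|k|}\quad\text{for all }k .
\]
\end{cor}

\begin{proof}
We show that all such $U$ lie in one set $\mathcal U(\rho,M)$, by the parameter argument of Masuda \cite{Mas80} and Angenent \cite{Ang90}. As before, let $\nu=1$. Let $B$ be the steady Stokes flow with the boundary values $U_\Gamma$. The translates $B^x$ and $f_0^x$ along the walls extend holomorphically to complex shifts $x$ with $|\operatorname{Im}x|<\rho_0/2$, with uniform bounds in $H^3$ and $H^1$, respectively.

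For $t_0\in\R$ and for $(\tau,\zeta)\in\mathbb C\times\mathbb C^{d-1}$ near $(1,0)$, we consider
\[
\dot\phi+\tau A_0\phi=\zeta\cdot\partial_x\phi+\tau\,\Pi\bigl(f_0^{t\zeta}-((\phi+B^{t\zeta})\cdot\nabla)(\phi+B^{t\zeta})\bigr),\qquad\phi(0)=U(t_0)-B .
\]
By maximal regularity for $A_0$ and by \eqref{eq-bilinear}, the Picard iteration converges uniformly in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. Here $T$ and the neighborhood of $(1,0)$ depend only on $\Omega$, $\rho_0$, and $M_0$. So $\phi(T)\in H^1$ is a bounded holomorphic function of $(\tau,\zeta)$. For real parameters, the uniqueness of strong solutions shows that $\phi(T)$ is the translate of $U(t_0+\tau T)-B$ by $T\zeta$.

As $t_0$ is arbitrary, the map $(t,x)\mapsto U(t)^x\in H^1$ extends holomorphically to a complex ball of a fixed radius about each point $(t_1,0)$, $t_1\in\R$, with a uniform bound. On a smaller ball, Cauchy's estimate bounds $\dot U$ in $H^1$. The equation persists there by the identity theorem. We read it as a steady Stokes problem with the force $f_0-\dot U-(U\cdot\nabla)U$ and obtain uniform bounds successively in $W^{2,3/2}$, $H^2$, and $H^3$.

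The $k$-th Fourier coefficient of $U(t)^x$ is $e^{ik\cdot x}U_k(t)$. So Cauchy's estimates give
\[
\|\partial_t^jU_k(t)\|_{H^3(0,\ell)}\le c\,j!\,r^{-j}e^{-r|k|}
\]
with uniform $c,r>0$. Since $H^3(0,\ell)$ is embedded in $W^{2,\infty}(0,\ell)$, the claim follows.
\end{proof}

\begin{rem}
For the plane flow past a cylinder we take $r_1=r_0-y$ and $f_0=0$. We prescribe no-slip on the cylinder and a uniform stream on the outer circle, whose speed ranges over a bounded interval. There is no flux through either circle. Hence the classical estimates based on Hopf's extension \cite[Ch.~III]{Tem97} give one $H^1$ bound for all steady states and all trajectories on the global attractors. So Corollary \ref{cor-nse} covers all of them with one controller. The corollary equally applies to two and three dimensional channel flows and to Taylor-Couette flows, as far as they obey a given $H^1$ bound.
\end{rem}

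\begin{rem}
The input of the controller is $Cv$, that is, the difference between the sensor readings of the actual flow and those of the target. For a steady target, the latter are finitely many numbers. For an unsteady target, they are needed only up to the present time.
\end{rem}

\section{Conclusion}

In periodic channels and annular gaps, we have constructed one finite dimensional linear time-invariant boundary controller for all Oseen systems whose base flows lie in a bounded set of fields that are analytic along the walls and of Gevrey class two in time. Within such a set, a linearization error of any size is harmless, and only the bounds on the flow enter the design. The same controller stabilizes the Navier-Stokes equations locally, with a neighborhood and a decay rate that are uniform over the set.

The result is one of existence. In the proof of Proposition \ref{prop-cascade}, the gains grow at least exponentially from one layer to the next, and the radius $\delta$ shrinks accordingly. We have no lower bounds that would show how much of this growth is necessary.

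The symmetry of the domain was used to compare the rates $\mu$ and $\lambda$ mode by mode, and the analyticity was used to keep the coupling of the modes compatible with this comparison. We do not know whether either can be dispensed with. It also remains open whether the actuators can be confined to a part of the wall, and whether measurements at the walls suffice.

\end{document}
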